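# Adding Variance Can Make Monte Carlo CFR+ with a Zero-Variance Baseline Converge Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Schmid and Bowling showed that Monte Carlo CFR can compute exact values along sampled public trajectories. They proposed choosing the sampling strategy to minimize the variance that remains. We show that this objective can give up exponential convergence.

We study CFR+ with simultaneous updates in matrix games with a unique, fully mixed equilibrium, where a public event may end play before the second player moves. The sampling strategy chooses the probability $q$ of visiting that player. Suppose $q\ge 1/2$ throughout, as it is for the variance-minimizing choice. Then, from a non-equilibrium start, the average strategy almost surely has exploitability $\Omega(T^{-1/2})$ infinitely often.

In every $2\times2$ game of this kind, after a constant number of full tree walks, a simple rule that sometimes lowers $q$ to a constant $\delta$ makes the current strategy converge exponentially, almost surely. The rule works whenever $\delta<(4-\pi)/(4+7\pi)$. This constant is sharp: with a larger floor on $q$ and enough initial full walks, every sampling strategy is slow. For generic larger games of the same kind, we prove a local, high-probability version of the speedup.

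## 1 Introduction

Counterfactual Regret Minimization (CFR) [21] and its variant CFR+ [18] are standard methods for solving extensive-form games (EFGs). Monte Carlo CFR (MCCFR) [11] replaces their tree walks with sampled trajectories. Its convergence bounds worsen with the variance of the samples [9], which has motivated the use of baselines [15].

Davis, Schmid and Bowling [7] took baselines to their limit. Under public outcome sampling, their predictive baseline makes every sampled value exact. The only randomness left is in which information sets are updated. They suggest designing the sampling strategy to minimize this last source of variance, and leave the design open.

We ask how much the sampling strategy can achieve once values are exact. Removing all the remaining variance recovers the full-tree algorithm, so one might expect that algorithm's rate to be the best possible. We show that sampling can do much better, with the regret update unchanged and the samples still unbiased.

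Our results concern simultaneous updates, which Davis et al. use in their main experiments with public outcome sampling. The games have one sampling decision and a unique, fully mixed equilibrium.

- **Low variance is slow.** Take any adaptive sampling strategy whose importance weights have no more variance than those of uniform sampling. From a non-equilibrium start, its exploitability is almost surely $\Omega(T^{-1/2})$ infinitely often (Theorem 1).
- **Well-timed variance is exponentially fast.** In $2\times2$ games, after a constant warm-up, a greedy rule reaches exploitability $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations at any fixed confidence level. We find the exact threshold on the sampling probability that permits this (Theorem 2).
- **The effect is not limited to two actions.** In generic larger games, a similar rule converges exponentially with high probability if it starts near the equilibrium with large regrets (Theorem 3).

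## 2 Background

We consider two-player zero-sum EFGs with perfect recall. The *exploitability* of a profile is the average of the two players' gains from best responding.

CFR+ keeps a nonnegative vector $Q(I)$ at each information set $I$ and plays proportionally to it. Given the current counterfactual regrets $r(I)$, it replaces $Q(I)$ by $(Q(I)+r(I))^+$. We call taking the positive part *clipping*. Updates are *simultaneous* if both players' regrets are computed from the same profile.

*Public outcome sampling* (POS) samples a path of public states and updates every information set in those states. Each update is divided by the probability of sampling its state.

The *predictive baseline* stores a value for each history and action, and recomputes it under the next strategy whenever it is sampled. We use the following result [7, Theorem 3]: once every terminal history has been visited, for example by one full walk, the baseline equals the true expected value under the current profile. From then on, a sampled information set receives its exact counterfactual regret, multiplied by its importance weight.

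## 3 Games with one sampling decision

Let $A$ be an $n\times n$ matrix, $n\ge2$, whose zero-sum game has a unique equilibrium $x^*=(x_1^*,x_2^*)$. Assume that $x^*$ is fully mixed.

In the EFG $G(A)$, player 1 secretly picks a row $j$, and a fair coin is then tossed in public. On tails the game ends with payoff $0$. On heads player 2 picks a column $k$ and pays $2A_{jk}$ to player 1.

POS always visits player 1. It visits player 2 if it samples heads, which it does with a probability $q^t$ of its choice. A *sampler with floor $\delta>0$* is any rule that selects $q^t\in[\delta,1]$ from the past. The importance weight and its variance are

$$
w^t=\begin{cases}1/q^t&\text{with probability }q^t,\\0&\text{otherwise,}\end{cases}
\qquad \kappa^t=\frac1{q^t}-1 .
$$

Iteration $0$ is a full walk. Afterwards the predictive baseline is exact under any sampler: the stored values depend only on player 2's strategy, and are recomputed whenever that strategy changes. Write

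$$
x_i=\frac{Q_i}{\|Q_i\|_1},\qquad m=x_1^\top Ax_2,\qquad r_1=Ax_2-m\mathbf 1,\qquad r_2=m\mathbf 1-A^\top x_1 .
$$

MCCFR with simultaneous CFR+ updates is then

$$
Q_1^{t+1}=(Q_1^t+r_1^t)^+,\qquad Q_2^{t+1}=(Q_2^t+w^tr_2^t)^+ . \tag{1}
$$

We allow any *start* with $Q_1^1,Q_2^1\neq0$ and $x^1\ne x^*$. Zero initial regrets and uniform initial strategies produce such a start whenever neither $x_i^*$ is uniform.

Let $\bar x^T$ be the average of $x^1,\dots,x^T$, with either uniform or linear weights. We call a run **slow** if $x^t\not\to x^*$ and, for both averages,

$$
\limsup_{T\to\infty}\sqrt T\,\operatorname{exploit}(\bar x^T)>0 .
$$

**A poker example.** Both players ante one chip. Player 1 holds a winning or a losing card with equal probability, and either checks to a showdown or bets one chip. After a bet, player 2 calls or folds. Here $q^t$ is the probability of sampling the bet.

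After one full walk from uniform strategies, the winning hand bets forever. The losing hand and player 2 then follow (1), from a pure start, with

$$
A=\begin{pmatrix}0&1\\ 1/2&0\end{pmatrix}.
$$

The rows are bet and check, and the columns are call and fold. Theorems 1 and 2 therefore apply to this game.

## 4 Sampling strategies

**Variance-minimizing sampling.** Nothing is learned on tails, so $q^t=1$ removes all variance. The run is then that of full-tree CFR+ with simultaneous updates.

**Uniform sampling.** The POS experiments in [7] sample uniformly, which here gives $q^t=1/2$.

Both choices are slow, as is every adaptive rule between them.

**Theorem 1.** *For every game $G(A)$ and start as in Section 3, and every sampler with floor $1/2$, the run of (1) is almost surely slow.*

**Greedy sampling.** Let $d_i=r_i/\sqrt{\|Q_i\|_1}$, and let $|\cdot|$ be the Euclidean norm. For small steps without clipping, $|d_i|^2$ approximates the utility that player $i$ gains from one update. The *greedy sampler* visits player 2 rarely when that player has less to gain:

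$$
q^t=\begin{cases}\delta&\text{if }|d_2^t|<|d_1^t|,\\ 1&\text{otherwise.}\end{cases}
$$

It does not use the equilibrium. A sampler has *warm-up $T_0$* if it is overridden by $q^t=1$ for $t<T_0$. Define

$$
\delta^*=\frac{4-\pi}{4+7\pi}\approx0.033 .
$$

**Theorem 2.** *Let $n=2$. Fix a game and start as in Section 3, and $\delta\in(0,1]$ with $\delta\ne\delta^*$. There are constants $T_0$ and $C$, depending on these data, such that:*

*(a) If $\delta<\delta^*$, run the greedy sampler with warm-up $T_0$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
\operatorname{exploit}(x^t)\le Be^{-t/B}\quad\text{for all }t,\qquad\text{where } B=(2/\eta)^C .
$$

*(b) If $\delta>\delta^*$, every sampler with floor $\delta$ and warm-up $T_0$ is almost surely slow.*

Exploitability is convex. Part (a) therefore gives, almost surely, exploitability $O(1/T)$ for the uniform average and $O(1/T^2)$ for the linear average. Part (b) holds even for samplers that know the equilibrium.

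The proofs are in the appendix, and the idea is as follows. Near $x^*$, the profile rotates around the equilibrium with a phase $\varphi$, and an energy $H$ measures the size of the orbit. Because values are exact, the sampling noise is proportional to that size. Long-run behavior is thus governed by $\log H$, whose expected increment is, to leading order, proportional to

$$
1-\kappa\sin^2\varphi\cos2\varphi .
$$

With no variance the orbit grows. Variance shrinks it when $\cos2\varphi>0$, and these are the phases in which the greedy sampler adds variance. Averaged over a rotation, the shrinking wins exactly when $\delta<\delta^*$.

## 5 Larger games

With more actions, the direction of the noise also matters. Let $\hat A=A-m\mathbf1\mathbf1^\top$. The *aligned sampler* sets $q^t=\delta$ if

$$
2\langle d_1,\hat Ad_2\rangle^2>|\hat Ad_2|^2\left(|d_1|^2+|d_2|^2\right),
$$

and $q^t=1$ otherwise. This rule also does not use the equilibrium.

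Call $A$ *generic* if, after subtracting the game's value from every entry, its $n-1$ nonzero singular values are linearly independent over the rationals. Among the matrices with a given fully mixed equilibrium and value, almost all are generic.

**Theorem 3.** *Let $A$ be generic and as in Section 3. For every sufficiently small $\delta>0$ there are $K_0,c>0$ with the following property. For every $K\ge K_0$ and $\eta\in(0,1)$ there is a neighborhood of $x^*$ such that, if $x^1$ lies in it and $Q_i^1=Kx_i^1$, the aligned sampler satisfies*

$$
\operatorname{exploit}(x^t)\le e^{-ct/K^2}\quad\text{for all }t
$$

*with probability at least $1-\eta$.*

By Theorem 1, full-tree updates and uniform sampling are slow from these same starts.

## 6 Related Work

Gibson et al. [9] bound the regret of MCCFR in terms of variance, and Schmid et al. [15] and Davis et al. [7] reduce that variance with baselines. Our results are consistent with these bounds, but show that optimizing them need not optimize convergence. Fiegel et al. [8] obtain $\tilde O(T^{-1/2})$ rates with fixed sampling strategies. Lazy-CFR [20] chooses when to update each information set, and greedy weights [19] chooses how to weight iterations. Both have square-root guarantees.

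Outward spiraling of simultaneous no-regret dynamics is known for multiplicative weights [3]. Cai et al. [6] study the failure of last-iterate convergence for regret matching+, and obtain linear rates using extragradient or predictive steps with restarts. Other recent work analyzes prediction [17] and alternation [12, 14]. Shugart and Altschuler [16] make gradient descent-ascent converge by using negative step sizes. These methods all change the update. In (1), the weights are nonnegative with conditional mean one, and only their variance is controlled. We know of no earlier result in which this alone gives exponential convergence of regret matching+.

That multiplicative noise can stabilize an unstable system is classical [2, 10, 13]. So is our method of averaging over a fast rotation by adding a small corrector to a Lyapunov function [4]. The monotonicity of the regret norm and the one-step improvement of regret matching+, which we rederive in Lemma 1, are also known [1, 5].

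## 7 Conclusion and Future Work

Once values are exact, the sampling strategy can decide between square-root and exponential convergence. In the games studied here, minimizing variance gives the slow outcome. For $2\times2$ games after a warm-up, we determined how small the sampling probability must be allowed to become to obtain the fast one.

We have not optimized the other constants and make no claim about practical speed. We have not treated alternating updates or the boundary case $\delta=\delta^*$. It remains open whether Theorem 3 has a global version, and whether a similar rule works in deep public trees.

# Appendices

## A Properties of every sampler

A prime denotes the next iteration and $\Delta$ denotes an increment. The expectation $\mathbb E$ is conditional on the past, including the choice of $q$. Put

$$
w_1=1,\qquad w_2=w,\qquad \rho_i=|Q_i|,\qquad \rho=\rho_1+\rho_2,\qquad \kappa_\delta=1/\delta-1 .
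$$

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $A$, the floor and the start, unless stated otherwise.

Subtracting a constant from $A$ does not change (1), so assume the value is zero. Then $Ax_2^*=0$ and $A^\top x_1^*=0$. These vectors span the two kernels, since otherwise we could perturb $x^*$ to another equilibrium. Hence $A$ maps $(x_2^*)^\perp$ bijectively onto $(x_1^*)^\perp$. We also have

$$
\langle Q_i,r_i\rangle=0,\qquad \langle x_1^*,r_1\rangle=-m,\qquad\langle x_2^*,r_2\rangle=m . \tag{2}
$$

The vector $Ax_2=r_1-\langle x_1^*,r_1\rangle\mathbf 1$ is orthogonal to the positive vector $x_1^*$. Its largest entry, its norm and $|r_1|$ are therefore comparable. Arguing symmetrically for player 2 gives

$$
\begin{gathered}
|r_1|\asymp|x_2-x_2^*|,\qquad |r_2|\asymp|x_1-x_1^*|,\qquad m=O(|x-x^*|^2),\\
\operatorname{exploit}(x)=\tfrac12(\max r_1+\max r_2)\asymp|x-x^*| .
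\end{gathered}\tag{3}
$$

**Lemma 1.** *For every sampler with floor $\delta$:*

*(a) $\rho_i^2+|\Delta Q_i|^2\le\rho_i'^2\le\rho_i^2+w_i^2|r_i|^2$. In particular, $\rho^t$ is nondecreasing and $O(\sqrt t)$.*

*(b) $\rho_1\asymp\rho_2$ at all times.*

*(c) $x^t\ne x^*$ for all $t$.*

*(d) Almost surely, if $\rho^t$ is bounded then $x^t\to x^*$.*

*Proof.* (a) Coordinatewise, $\Delta Q_i\ge w_ir_i$. Thus $\langle Q_i,\Delta Q_i\rangle\ge0$ by (2), which gives the first inequality. The second follows from $|Q_i'|\le|Q_i+w_ir_i|$.

(b) Let $J_i=\langle x_i',r_i\rangle$. Since $\langle Q_i',Q_i+w_ir_i\rangle=\rho_i'^2$,

$$
w_i\|Q_i'\|_1J_i=\rho_i'^2-\langle Q_i',Q_i\rangle=\tfrac12\left(\rho_i'^2-\rho_i^2+|\Delta Q_i|^2\right).
$$

By (a), $J_i\asymp\Delta\rho_i$ when $w_i\neq0$. When $w_i=0$, both sides vanish. Moreover,

$$
|\Delta x_i|^2\le C|\Delta Q_i|^2/\rho_i'^2\le C(1-\rho_i^2/\rho_i'^2)\le 2C\,\Delta\log\rho_i .
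$$

Now sum the identity $\Delta m=J_1-J_2+\Delta x_1^\top A\,\Delta x_2$ over time. Since $m$ is bounded, each $\rho_i$ is at most $C(\rho_{3-i}+\log(2+\rho))$. Both norms are bounded below by their starting values, so (b) follows.

(c) If $x'=x^*$, then $J_1+J_2=0$ by (2). Hence $\Delta\rho_1=\Delta\rho_2=0$, and (a) gives $x=x'=x^*$. The claim follows by induction.

(d) Suppose $\operatorname{exploit}(x^t)\ge\varepsilon$ infinitely often. By the conditional Borel–Cantelli lemma, heads is almost surely sampled at infinitely many of those times. Each such time increases some $\rho_i^2$ by at least $\varepsilon^2$, by (a) and $|\Delta Q_i|\ge\max r_i$. ∎

## B The energy

Let $Q_i^\parallel=\langle Q_i,x_i^*\rangle/|x_i^*|$, and let $Q_i^\perp$ be the projection of $Q_i$ onto $(x_i^*)^\perp$. Define $s=(s_1,s_2)$ and the energy $H$ by

$$
s_i=Q_i^\perp\sqrt{\frac{|x_i^*|}{\rho_i+Q_i^\parallel}},\qquad
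H=|s|^2=\sum_i\left(|x_i^*|\rho_i-\langle x_i^*,Q_i\rangle\right).
$$

Also put

$$
u=\frac s{|s|},\qquad a=\frac H\rho,\qquad \omega=\sqrt{\frac{|x_1^*||x_2^*|}{\rho_1\rho_2}}\asymp\frac1\rho .
$$

If $\theta_i$ is the angle between $x_i$ and $x_i^*$, then $|s_i|^2=|x_i^*|\rho_i(1-\cos\theta_i)\asymp\rho|x_i-x_i^*|^2$. Hence $0<a\le1$ and $a\asymp|x-x^*|^2$.

On a conic neighborhood of the nonnegative orthant, minus the origin, $s_i$ is smooth in $Q_i$ and homogeneous of degree $1/2$. Its first and second derivatives are therefore $O(\rho^{-1/2})$ and $O(\rho^{-3/2})$. With (3) and Lemma 1, this gives

$$
0\le\Delta\log\rho_i\le Ca\omega^2,\qquad|\Delta\omega|\le C\omega^3,\qquad|\Delta s|\le C\omega|s| . \tag{4}
$$

**Lemma 2.** *Let $\tilde H$ be the energy at the unclipped point $\tilde Q_i=Q_i+w_ir_i$, and let $G_i=|x_i^*||r_i|^2/(2\rho_i)$. Then $m/H=O(\omega)$ and $G_i/H=O(\omega^2)$. For large $\rho$,*

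$$
\log\frac{\tilde H}H=-(w-1)\frac mH+O(\omega^2),\qquad
\mathbb E\log\frac{\tilde H}H=\frac{G_1+(1+\kappa)G_2}H-\frac{\kappa m^2}{2H^2}+O(\omega^3).
$$

*Proof.* The first two estimates follow from (3) and $H=a\rho$. By (2), $|\tilde Q_i|^2=\rho_i^2+w_i^2|r_i|^2$ and

$$
\tilde H=H-(w-1)m+G_1+w^2G_2+O(\omega^4H).
$$

Expand the logarithm, using $\mathbb Ew=1$ and $\mathbb E(w-1)^2=\kappa$. ∎

**Lemma 3.** *If $a$ is small enough, there is no clipping, and*

$$
\begin{aligned}
\Delta s&=\omega\,(As_2,\,-wA^\top s_1)+O(\omega\sqrt a\,|s|),\\
(d_1,d_2)&=\sqrt2\,\omega\,(As_2,\,-A^\top s_1)+O(\omega\sqrt a\,|s|).
\end{aligned}\tag{5}
$$

*If $\rho$ is also large, then*

$$
\mathbb E\Delta\log a=\omega^2\Big[|Au_2|^2+|A^\top u_1|^2+\kappa\big(|A^\top u_1|^2-2(u_1^\top Au_2)^2\big)+O(\sqrt a+\omega)\Big]. \tag{6}
$$

*Proof.* For small $a$, every coordinate of $Q_i$ is at least $c\rho$, while the step is $O(\sqrt a)$. So there is no clipping. We have $\|Q_i\|_1=(1+O(\sqrt a))\rho_i/|x_i^*|$, and hence

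$$
\frac{Q_i^\perp}{\|Q_i\|_1}=(1+O(\sqrt a))\sqrt{\frac{2|x_i^*|}{\rho_i}}\;s_i .
$$

Since $A$ and $A^\top$ annihilate the equilibrium directions and $m=O(a)$,

$$
r_1=\sqrt{\frac{2|x_2^*|}{\rho_2}}\big(As_2+O(\sqrt a|s|)\big),\qquad
r_2=-\sqrt{\frac{2|x_1^*|}{\rho_1}}\big(A^\top s_1+O(\sqrt a|s|)\big).
$$

Along the step, the derivative of $s_i$ is $\sqrt{|x_i^*|/(2\rho_i)}\,(P_i+O(\sqrt a))$, where $P_i$ projects onto $(x_i^*)^\perp$. These formulas give (5). They also give

$$
\frac{G_1}{\omega^2H}=|Au_2|^2+O(\sqrt a),\qquad
\frac{G_2}{\omega^2H}=|A^\top u_1|^2+O(\sqrt a),\qquad
\frac m{\omega H}=2u_1^\top Au_2+O(\sqrt a).
$$

Substituting into Lemma 2 and using (4) gives (6). ∎

## C Proof of Theorem 1

We first show that an outward drift near the equilibrium makes a run slow.

**Lemma 4.** *Let $\psi$ be a Lipschitz function on the unit sphere, and let $\ell=\log a+\omega\psi(u)$. Suppose there are $a_0,c>0$ such that $\mathbb E\Delta\ell\ge c\omega^2$ whenever $a\le a_0$ and $\rho$ is large. Then there is a constant $K$ such that almost every run on which $\rho$ reaches $K$ is slow. The constant $K$ depends on the sampler only through its floor and the constants in the hypothesis.*

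*Proof.* By (4), $\Delta\ell=O(\omega)$ for large $\rho$. Choose a smooth nonincreasing function $F\ge0$ with $F=0$ above $\log a_0-1$ and $F'=-1$ below $\log a_0-2$. For $\rho\ge K$ with $K$ large, there are three cases:

- If $a\le e^{-3}a_0$, then $\mathbb E\Delta F(\ell)\le-c\omega^2$.
- If $e^{-3}a_0<a\le a_0$, Taylor's theorem gives $\mathbb E\Delta F(\ell)\le C\omega^2$.
- If $a>a_0$, then $\Delta F(\ell)=0$.

In the last two cases exploitability is bounded below. As in Lemma 1(d), some $\rho_i^2$ then grows by a constant with probability at least $\delta$, so $\mathbb E\Delta\log\rho\ge c\omega^2$. Hence, for a large constant $D$, the process $U=F(\ell)-D\log\rho$ satisfies

$$
\mathbb E\Delta U\le-c\omega^2,\qquad\Delta U=O(\omega).
$$

The sum $\sum_t(\omega^t)^2$ diverges by Lemma 1(a). The martingale strong law, with $F\ge0$, shows that almost surely, for all large $T$,

$$
D\log\rho^T\ge c\sum_{t<T}(\rho^t)^{-2}.
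$$

If $(\rho^t)^2\le\varepsilon t$ for all large $t$, the right side is at least $(c/\varepsilon)\log T-O(1)$. The left side is at most $(D/2)\log T+O(1)$. So for a small constant $\varepsilon$, we have $(\rho^T)^2>\varepsilon T$ infinitely often.

For each such large $T$, consider the iterations during which $\rho^2$ rises from $\varepsilon T/2$ to $\varepsilon T$. There are at most $T$ of them, and $\Delta(\rho^2)\le Ca$. One of them therefore has $a\ge c$. This gives infinitely many times $\tau$ with

$$
|x^\tau-x^*|\ge c,\qquad\rho^\tau\ge c\sqrt\tau .
$$

In particular, $x^t\not\to x^*$.

The profile moves by $O(1/\rho)$ per iteration. It therefore stays within $|x^\tau-x^*|/2$ of $x^\tau$ for the next $N=\lfloor c'\sqrt\tau\rfloor$ iterations, for some constant $c'>0$. For $k\in\{0,1\}$, the sum $\sum_{t\le T}t^k(x^t-x^*)$ then changes by at least $c\tau^{k+1/2}$ in norm between $T=\tau$ and $T=\tau+N$. At one of these two times, the corresponding average is at distance at least $c/\sqrt T$ from $x^*$. Equation (3) completes the proof. ∎

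*Proof of Theorem 1.* We first show that $\rho\to\infty$ almost surely. Without its error term, (5) says that $s'=z+(w-1)y$, where

$$
z=s+\omega(As_2,-A^\top s_1),\qquad y=(0,-\omega A^\top s_1).
$$

Here $|z|^2=|s|^2+\omega^2|As_2|^2+|y|^2$. Let $\beta=\langle y,z\rangle/|z|$. The floor $1/2$ gives $|w-1|\le1$, so

$$
|z+(w-1)y|\ge|z|+(w-1)\beta\ge|z|-|y|>0 .
$$

The logarithm of the middle expression is concave in $w\in[0,2]$, so it lies above its chord. Since $\mathbb Ew=1$,

$$
\mathbb E\log|z+(w-1)y|^2\ge\log(|z|^2-\beta^2)>\log|s|^2 .
$$

The last inequality is strict because either $As_2\ne0$, or else $s_2=0$ and $y$ is nonzero and not parallel to $z$.

Fix an integer $b$. On $\{\rho\le b\}$, the pair $(u,\omega)$ lies in a compact set on which $\omega>0$. Hence there are $a_b,c_b>0$ such that, whenever $\rho\le b$ and $a\le a_b$, the true increment $\Delta\log H$ is bounded and has conditional mean at least $c_b$.

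If $\rho\le b$ forever, then $a\to0$ almost surely by Lemma 1(d). The martingale strong law then forces $H\to\infty$, contradicting $H\le\rho$. Thus $\rho\to\infty$ almost surely.

Finally, let $E=|Au_2|^2+|A^\top u_1|^2$, which is bounded below by a positive constant. Then

$$
(u_1^\top Au_2)^2\le|u_1||u_2|\,|Au_2|\,|A^\top u_1|\le E/4 .
$$

As $\kappa\le1$, the bracket in (6) is at least $E/2-O(\sqrt a+\omega)$. Lemma 4 applies with $\psi=0$. ∎

## D Proof of Theorem 2

For $n=2$, each $s_i$ is a scalar. Orient the two axes so that $A$ acts as multiplication by some $\mu>0$, and write $u=(\sin\varphi,\cos\varphi)$. For small $a$ and large $\rho$, Lemma 3 gives

$$
\begin{aligned}
\mathbb E\Delta\varphi&=\mu\omega\,[1+O(\sqrt a+\omega)],\\
\mathbb E\Delta\log a&=\mu^2\omega^2\,[1-\kappa\sin^2\varphi\cos2\varphi+O(\sqrt a+\omega)].
\end{aligned}
$$

Let $h(\varphi)=\sin^2\varphi\,\max(\cos2\varphi,0)$. Its mean is

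$$
\bar h=\frac2\pi\int_0^{\pi/4}\sin^2\varphi\cos2\varphi\,d\varphi=\frac{4-\pi}{8\pi}.
$$

Thus $\Lambda=1-\kappa_\delta\bar h$ has the sign of $\delta-\delta^*$.

Every sampler with floor $\delta$ satisfies $\kappa\sin^2\varphi\cos2\varphi\le\kappa_\delta h(\varphi)$. By (5), the greedy test agrees with the test $\cos2\varphi>0$ unless $|\cos2\varphi|=O(\sqrt a)$. The greedy sampler therefore attains equality up to $O(\sqrt a)$.

Let $\psi$ be a periodic function with $\psi'=\mu\kappa_\delta(h-\bar h)$, and set $\ell=\log a+\omega\psi(\varphi)$. Since $\psi'$ is Lipschitz, (4) and the estimates above give

$$
\mathbb E\Delta\ell\ge\mu^2\omega^2\,[\Lambda+O(\sqrt a+\omega)],\quad\text{with equality for the greedy sampler.}\tag{7}
$$

The deterministic run with $q=1$ has $\rho\to\infty$, by Appendix C. A long enough warm-up therefore ensures $\rho\ge K$ for any given $K$. The constants above do not depend on its length, because a sampler with a warm-up still has floor $\delta$.

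**Part (b).** Here $\Lambda>0$, so the claim follows from (7) and Lemma 4.

**Part (a).** Here $\Lambda<0$. We construct a Lyapunov function that also works far from the equilibrium.

*Step 1: estimates for all $a$.* Regard $a,\omega,\varphi,\ell$ as functions of $(s,\rho_1,\rho_2)$. Let $\tilde\Delta$ denote the increment to $(s(\tilde Q),\rho_1',\rho_2')$. This uses the true new norms, but ignores the effect of clipping on $s$.

From $m=(Q_1^\perp)^\top AQ_2^\perp/(\|Q_1\|_1\|Q_2\|_1)$, we can write $m=2\nu s_1s_2$, where $\nu$ is a continuous positive function of $Q$ with $\nu\asymp\omega$.

By (2), the derivative of $s_1^2$ along $r_1$ is $m$, and that of $s_2^2$ along $r_2$ is $-m$. Divide by $2s_i$, extend by continuity to $s_i=0$, and use the bound on second derivatives. This gives

$$
\tilde\Delta s=\nu(s_2,-ws_1)+O(\omega^2|s|),\qquad
\tilde\Delta\varphi=\nu(\cos^2\varphi+w\sin^2\varphi)+O(\omega^2).
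$$

By (3), $|d_2|/|d_1|\asymp|\tan\varphi|$. So there is a fixed arc $\mathcal A=[\varphi_0,2\varphi_0]\subset(0,\pi/4)$ on which the greedy sampler chooses $\delta$, whatever the value of $a$. On this arc, $m/H=\nu\sin2\varphi\asymp\omega$.

Combine these facts with (4), (7) and Lemma 2. There are positive constants $a_0,c_1,C_1,c_2,c_3$ such that, for all large $\rho$:

1. $\tilde\Delta\ell=O(\omega)$ and $\tilde\Delta\varphi=O(\omega)$.
2. $|\mathbb E\tilde\Delta\ell|\le C_1\omega^2$, and $\mathbb E\tilde\Delta\ell\le-c_1\omega^2$ if $a\le a_0$.
3. $\mathbb E\tilde\Delta\varphi\ge c_2\omega$.
4. $\mathbb E(\tilde\Delta\ell)^2\ge c_3\omega^2$ if $\varphi\in\mathcal A$.

*Step 2: the Lyapunov function.* Make the following choices.

- Take $p\in(0,1]$ so small that $p\,\mathbb E(\tilde\Delta\ell)^2\le c_1\omega^2$.
- Take a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ below $\log a_0-2$ and $1$ above $\log a_0-1$.
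- Take a smooth periodic $\xi$ with $\xi'=-(C_1+c_1)/c_2$ outside $\mathcal A$.

For a constant $M$ to be chosen, define

$$
f(\ell)=\exp\Big(p\ell-M\int_{-\infty}^\ell\chi\Big),\qquad
V=\int_{-\infty}^\ell f\;+\;\omega f(\ell)\chi(\ell)\xi(\varphi).
$$

The variable $\ell$ is bounded above. So for fixed $M$ and large $\rho$, we have $V\asymp f(\ell)\asymp a^p$. Using $f'=(p-M\chi)f$, items 1 and 2, and $\Delta\omega=O(\omega^3)$, Taylor's theorem gives

$$
\frac{\mathbb E\tilde\Delta V}{f(\ell)}
=\mathbb E\tilde\Delta\ell+\frac{p-M\chi}2\,\mathbb E(\tilde\Delta\ell)^2+\omega\chi\xi'\,\mathbb E\tilde\Delta\varphi+O_M(\omega^3).
$$

For large $\rho$, $\chi(\ell)<1$ implies $a\le a_0$. Item 2 thus gives

$$
\mathbb E\tilde\Delta\ell\le[-c_1+(C_1+c_1)\chi]\,\omega^2 .
$$

Outside $\mathcal A$, the term containing $\xi'$ cancels $(C_1+c_1)\chi\omega^2$, by item 3. Inside $\mathcal A$, item 4 lets us fix $M$ so large that the term containing $M$ outweighs both. In either case,

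$$
\mathbb E\tilde\Delta V\le f(\ell)\,\omega^2\,[-c_1/2+O_M(\omega)] .
$$

*Step 3: clipping does not increase $V$.* Suppose $\tilde Q_i$ is clipped. This lowers its norm and raises its inner product with $x_i^*$, so it lowers $|s_i|$. The resulting strategy is pure, so $|s_i'|\ge c\sqrt\rho\ge c|s|$.

The segment from $s(\tilde Q)$ to $s'$ has length $O(\omega|s|)$. Along it, each coordinate that changes moves toward zero and satisfies $|s_i|\ge c|s|$. With the norms held fixed,

$$
\frac{\partial V}{\partial|s_i|}=f(\ell)\left[\frac{2|s_i|}{|s|^2}+O_M\!\left(\frac\omega{|s|}\right)\right]>0
$$

on this segment, for large $\rho$. Hence $\Delta V\le\tilde\Delta V$. After a long enough warm-up $T_0$, we therefore have

$$
\mathbb EV'\le(1-c\omega^2)V. \tag{8}
$$

*Step 4: the regrets stay bounded.* The function $V$ is bounded, and $a\le CV$. By (4), $(\rho'/\rho)^\lambda\le1+\lambda C\omega^2V$ for $\lambda\in(0,1]$. With (8), this gives

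$$
\mathbb E\big[\rho'^\lambda(1+V')\big]\le\rho^\lambda(1+\lambda C\omega^2V)(1+V-c\omega^2V)\le\rho^\lambda(1+V)
$$

for a small constant $\lambda$. Thus, from time $T_0$ on, both

$$
(\rho^t)^\lambda(1+V^t)\qquad\text{and}\qquad V^t\exp\Big(c\sum_{T_0\le\tau<t}(\omega^\tau)^2\Big)
$$

are nonnegative supermartingales. By Ville's maximal inequality, with probability at least $1-\eta$, neither ever exceeds $2/\eta$ times its initial value. On this event, with constants that may now depend on $T_0$,

$$
\rho^t\le C(2/\eta)^{1/\lambda},\qquad
V^t\le C(2/\eta)\exp\big(-c(\eta/2)^{2/\lambda}(t-T_0)\big).
$$

Since $\operatorname{exploit}(x)\le CV^{1/(2p)}$ after the warm-up, and is bounded during it, part (a) follows. ∎

## E Proof of Theorem 3

Let $\tau$ be the first time at which $a>K^{-4}$ or some $\rho_i$ has doubled. Before $\tau$ we have $\rho_1\asymp\rho_2\asymp K$. The estimates of Appendix B therefore hold with constants depending only on $A$ and $\delta$, and $\sqrt a=O(\omega^2)$.

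Put $y=(As_2,-A^\top s_1)$ and $v=y/|y|$, so that $|y|\asymp|s|$. By (5),

$$
\Delta y=\omega(wAy_2,\,-A^\top y_1)+O(\omega^3|y|).
$$

Define $g(v)=2\langle v_1,Av_2\rangle^2-|Av_2|^2$. By (5) and $\hat A=A+O(a)$, the aligned test agrees with the test $g(v)>0$ unless $|g(v)|=O(\sqrt a)$. Expanding the logarithm as in Lemma 2 gives

$$
\begin{aligned}
\mathbb E\Delta\log|y|^2&\le\omega^2\left[\|A\|^2-\kappa_\delta\,g(v)^++O(\omega)\right],\\
\mathbb E\Delta v&=\omega(Av_2,-A^\top v_1)+O(\omega^2),
\end{aligned}\tag{9}
$$

where $\|A\|$ is the operator norm.

Let $\Phi_\theta$ be the flow of $\dot v=(Av_2,-A^\top v_1)$ on the unit sphere of $(x_1^*)^\perp\times(x_2^*)^\perp$. We claim that every forward orbit enters $\{g>0\}$.

In singular-vector coordinates, write $(v_{1k},v_{2k})=\alpha_k(\sin\varphi_k,\cos\varphi_k)$ with $|\alpha|=1$. The flow preserves $\alpha$ and advances $\varphi_k$ at the rate $\mu_k$, the $k$th singular value. By genericity and Kronecker's theorem, the phases along a forward orbit are dense in the torus.

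Choose phases with $\cos\varphi_k=\varepsilon/\mu_k$ and $\sin\varphi_k>0$. Then $Av_2=\varepsilon\alpha$ and $v_1=\alpha+O(\varepsilon^2)$. Hence $g=\varepsilon^2(1+O(\varepsilon^2))>0$ for small $\varepsilon$, which proves the claim.

Let $h=(g^+)^3/(\max g)^2$. This function is $C^2$ and satisfies $0\le h\le g^+$. By the claim and compactness, there are $L,h_0>0$, depending only on $A$, such that

$$
\frac1L\int_0^Lh(\Phi_\theta v)\,d\theta\ge h_0\quad\text{for all }v .
$$

Define

$$
\psi(v)=-\kappa_\delta\int_0^L\Big(1-\frac\theta L\Big)h(\Phi_\theta v)\,d\theta,\qquad
\ell=\log|y|^2+\omega\psi(v).
$$

Integration by parts shows that the derivative of $\psi$ along the flow is

$$
\kappa_\delta\Big(h(v)-\frac1L\int_0^Lh(\Phi_\theta v)\,d\theta\Big)\le\kappa_\delta\big(g(v)^+-h_0\big).
$$

With (9), this gives $\mathbb E\Delta\ell\le\omega^2[\|A\|^2-\kappa_\delta h_0+O(\omega)]$.

Take $\delta$ so small that $\kappa_\delta h_0\ge\|A\|^2+2$, and then take $K_0$ large. Before $\tau$, we have $\mathbb E\Delta\ell\le-\omega^2$ and $\Delta\ell=O(\omega)$. So for a small constant $p>0$,

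$$
\mathbb Ee^{p\Delta\ell}\le1-p\omega^2/2 .
$$

Note that $e^{\ell}\asymp H$. Ville's inequality for the stopped process shows that, with probability at least $1-\eta$,

$$
a^t\le C\eta^{-1/p}\,a^1\,e^{-c(t-1)/K^2}\quad\text{for all finite }t\le\tau .
$$

Suppose $x^1$ is close enough to $x^*$. Then this bound keeps $a^t$ below $K^{-4}$ and, by (4), keeps the total growth of each $\log\rho_i$ below $\log2$. Hence $\tau=\infty$ on this event. Finally, $\operatorname{exploit}(x^t)\le C\sqrt{a^t}$, which gives the stated bound after shrinking the neighborhood and $c$. ∎
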